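# Projection Losses Calibrated by the Integrality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Blondel (2019) showed that projecting onto any convex superset of the output space yields a smooth convex loss whose excess risk $\delta\mathcal S$ controls the excess target risk as $\delta\mathcal L=O(\sqrt{\delta\mathcal S})$. Smooth losses with linear bounds have since been found, but they are built on the exact output space, which may be intractable. We show that a superset is enough to improve on the square root. From any compact convex superset with a $\vartheta$-self-concordant barrier, we construct a projection-based loss that keeps Blondel's smoothness, decoder and guarantee, and also satisfies
$$\delta\mathcal L=\tilde O\big(\sqrt{\vartheta\,\Gamma\,\delta\mathcal S}+\vartheta\,\delta\mathcal S\big).$$
Here $\Gamma$ is the average integrality gap of the superset under the data distribution, and it need not be known. A lower bound shows that the general form of this inequality is optimal up to a universal constant among losses that depend only on the superset. Unless $\mathrm{NP}=\mathrm{RP}$, the dependence on the gap is also necessary for polynomial-time losses that see the whole target.

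## 1 Introduction

Structured prediction is usually carried out by minimizing a convex surrogate and decoding the resulting scores. A calibration inequality converts the excess surrogate risk into a bound on the excess target risk.

Blondel [1] proved such an inequality for losses generated by a projection onto a convex set. The set only has to contain the encoded outputs, so training can avoid hard combinatorial problems. The inequality is of square-root type whichever set is used. He suggested that cheaper sets should give slower rates, but in the Euclidean geometry his bound does not depend on the set.

Cao et al. [2] later obtained a linear inequality for a smooth convex loss. Their loss optimizes over the exact convex hull of the outputs at every training example. The available choices are thus a cheap superset with a square-root bound, or the exact polytope with a linear bound.

We determine what lies between these two. The relevant quantity is the **integrality gap** $\Gamma$, the amount by which the Bayes risk would drop if every point of the superset were a valid prediction. Our contributions are the following.

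- We construct a projection-based loss from any compact convex superset, by summing barrier smoothings at geometrically decreasing temperatures (§3).
- We **strengthen Blondel's inequality** by a term of order $\delta\mathcal L^2/(\vartheta(\delta\mathcal L+\Gamma))$, up to logarithms (Proposition 2). The bound is nearly linear whenever the superset is tight on the data. For product sets, $\vartheta$ is the parameter of a single factor, so $\vartheta=1$ for the unit cube.
- We characterize the attainable dependences on the gap, with **matching upper and lower bounds** (Proposition 3). We also prove a **trade-off** between computation and calibration (Proposition 4).

**Notation.** We write $[k]=\{1,\dots,k\}$, $\triangle^k$ for the probability simplex, $I_{\mathcal C}$ for the convex indicator of $\mathcal C$, and $\Omega^*$ for the conjugate of $\Omega$. The Bregman divergence of $R$ is $D_R(\mu,u)=R(\mu)-R(u)-\langle\nabla R(u),\mu-u\rangle$. We set $0/0=0$.

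## 2 Background and related work

**Surrogate loss framework.** Labels lie in a finite set $\mathcal Y$ and predictions in a finite set $\mathcal O$. As in [1], the target loss has the form
$$L(\hat y,y)=\langle\psi(\hat y),V\varphi(y)+b\rangle+c(y),\tag{1}$$
with $\varphi:\mathcal Y\to\mathbb R^p$ and $\psi:\mathcal O\to\mathbb R^d$. A surrogate is a function $S:\Theta\times\mathcal Y\to\mathbb R_+$. For $(X,Y)\sim\rho$, the risks are $\mathcal L(f)=\mathbb E\,L(f(X),Y)$ and $\mathcal S(g)=\mathbb E\,S(g(X),Y)$. Their excesses over the infima among measurable functions are $\delta\mathcal L(f)$ and $\delta\mathcal S(g)$. We write $\mathcal L^\star=\inf_f\mathcal L(f)$ and $\mu(x)=\mathbb E[\varphi(Y)\mid X=x]$.

Multiplying a surrogate by a constant improves any calibration inequality. We therefore track its **scale**, the largest value of its Bayes risk:
$$\operatorname{sc}(S)=\sup_{q\in\triangle^{|\mathcal Y|}}H(q),\qquad H(q)=\inf_{\theta\in\Theta}\mathbb E_{Y\sim q}\,S(\theta,Y).$$

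**Projection-based losses.** Let $\Psi$ be a closed convex function and $\mathcal C$ a closed convex set with $\varphi(\mathcal Y)\subseteq\mathcal C\subseteq\operatorname{dom}\Psi$. We assume throughout that $\Psi$ is $\frac1\beta$-strongly convex over $\mathcal C$ for a norm $\|\cdot\|$. With $\Omega=\Psi+I_{\mathcal C}$, define
$$S^\Psi_{\mathcal C}(\theta,y)=\Omega^*(\theta)+\Omega(\varphi(y))-\langle\theta,\varphi(y)\rangle,\qquad P^\Psi_{\mathcal C}=\nabla\Omega^*.$$
This Fenchel–Young loss [3] is convex and $\beta$-smooth. When $\Psi$ is of Legendre type, $P^\Psi_{\mathcal C}$ is a Bregman projection onto $\mathcal C$. Calibrated decoding is
$$\hat y_L(u)\in\operatorname*{argmin}_{\hat y\in\mathcal O}\ \langle\psi(\hat y),Vu+b\rangle,\tag{2}$$
with any measurable tie-breaking rule.

**Consistency.** Let $\sigma=\max_{\hat y}\|V^\top\psi(\hat y)\|_*$. Building on [4, 5, 6], Proposition 5 of [1] states that
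$$\frac{\delta\mathcal L(\hat y_L\circ P^\Psi_{\mathcal C}\circ g)^2}{8\beta\sigma^2}\le\delta\mathcal S^\Psi_{\mathcal C}(g).\tag{3}$$
The square cannot be removed for losses that are locally smooth and strongly convex [7]. Linear bounds hold for consistent polyhedral losses [7, 8].

The work closest to ours is that of Cao et al. [2]. They add the negative Bayes risk of the target to the generating function. With a dedicated deterministic decoder, they obtain a linear bound whose constant is of the order of the affine dimension of the target. We borrow the idea of adding a target-dependent convex term. Mohri and Zhong [9] obtain linear bounds for smooth losses that sum over the output space.

Faster rates are also known under margin assumptions [6, 10]. For cost-sensitive classification with the logarithmic loss, Foster and Krishnamurthy [11] prove bounds that improve when $\mathcal L^\star$ is small. The gap $\Gamma$ can vanish with no margin and a large Bayes risk.

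**Relaxations and barriers.** Meshi et al. [12] study why linear programming relaxations are often tight on real data, which motivates an average notion of gap. Barriers have been used as regularizers in online learning [13] and to differentiate through linear programs [14]. For binary labels, Buja et al. [15] tailor a proper loss by concentrating its curvature near the decision threshold. We are not aware of an earlier calibration inequality in terms of the integrality gap.

## 3 Projection-based losses from relaxations

**Relaxations.** A relaxation is a compact convex set
$$\mathcal K=\mathcal K_1\times\dots\times\mathcal K_m\supseteq\psi(\mathcal O).$$
The choice $m=1$ is always allowed. When $\psi=\varphi$, one may take $\mathcal K$ to be the projection set $\mathcal C$ itself, provided it is compact.

Each block carries a $\vartheta$-self-concordant barrier $F_i$ [16]. This is a $C^3$ convex function on the relative interior of $\mathcal K_i$ that tends to infinity at the boundary. Its restriction $f$ to any line satisfies
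$$|f'''|\le2(f'')^{3/2}\qquad\text{and}\qquad(f')^2\le\vartheta f''.$$
For a polytope, the logarithmic barrier works with $\vartheta$ equal to the number of inequalities. Every convex body has a barrier with $\vartheta$ equal to its dimension [17]. We normalize $\min F_i=0$ and set $F(a)=\sum_iF_i(a_i)$.

The range of the relaxed loss, which we assume positive, is
$$\Delta=\max_{y\in\mathcal Y}\ \max_{a,a'\in\mathcal K}\ \langle a-a',V\varphi(y)+b\rangle.$$

**Integrality gap.** Define
$$\gamma(u)=\min_{\hat y\in\mathcal O}\langle\psi(\hat y),Vu+b\rangle-\min_{a\in\mathcal K}\langle a,Vu+b\rangle,\qquad\Gamma=\mathbb E\,\gamma(\mu(X)).$$
Thus $\Gamma$ is the difference between the Bayes risks of the original and relaxed problems. It is nondecreasing in $\mathcal K$.

**The regularizer.** For a temperature $\tau>0$, let
$$\Phi_\tau(z)=\max_{a\in\mathcal K}\{-\langle a,z\rangle-\tau F(a)\}=\tau F^*(-z/\tau).$$
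We will show that $\Phi_\tau$ has large curvature in every direction that separates two points of $\mathcal K$ whose cost is within about $\vartheta\tau$ of optimal. When the gap is small, the outputs that compete for the optimum are such points. Since the gap is unknown and varies with the input, we use all temperatures at once.

Call $\omega:\mathbb R_+\to\mathbb R_+$ a **modulus** if it is concave, nondecreasing and positive on $(0,\infty)$. Fix a modulus such that
$$\lambda:=\int_0^\Delta\frac{dt}{\omega(t)}<\infty,$$
and set
$$R(u)=\sum_{j\ge0}w_j\,\Phi_{\tau_j}(Vu+b),\qquad r_j=2^{-j}\Delta,\quad\tau_j=\frac{r_j}{2(\vartheta+1)},\quad w_j=\frac{r_j}{2\omega(r_j)}.\tag{4}$$
Our loss is $S^{\Psi+R}_{\mathcal C}$. It depends on the target only through $(\mathcal K,V,b)$.

**Smoothness and scale.** The next proposition, proved in §A.2, shows that this loss stays in the class of [1] and that $\lambda$ controls its scale.

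> **Proposition 1 (Properties of the loss).** The function $R$ is convex and differentiable, with bounded gradient. The loss $S^{\Psi+R}_{\mathcal C}$ is convex and $\beta$-smooth, and $\Psi+R$ is of Legendre type whenever $\Psi$ is. Moreover,
> $$\operatorname{sc}(S^{\Psi+R}_{\mathcal C})\le\operatorname{sc}(S^{\Psi}_{\mathcal C})+\lambda\Delta.$$

**Computation.** The projection $P^{\Psi+R}_{\mathcal C}$ is a strongly convex program over $\mathcal C$. The gradient of the new term is
$$\nabla R(u)=-\sum_jw_jV^\top\nabla F^*\big(-(Vu+b)/\tau_j\big).$$
Each summand uses a projection onto $\mathcal K$ in the geometry of $F$. These projections all lie on one central path, that of $\min_{a\in\mathcal K}\langle a,Vu+b\rangle$. Training therefore involves no optimization over $\mathcal O$. As in [1], exact decoding is needed at test time only. The series can be cut after logarithmically many terms, as Proposition 2 makes precise.

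## 4 Examples of relaxations and corresponding gaps

**Marginal polytope.** If $\mathcal K=\operatorname{conv}\psi(\mathcal O)$, then $\Gamma=0$ for every distribution.

**Unit cube.** For a zero-one encoding, take $\mathcal K=[0,1]^d$ and $F_i(a)=-\log(4a(1-a))$. Then $m=d$ and $\vartheta=1$.

Consider the Hamming loss $\|\varphi(\hat y)-\varphi(y)\|_1$, for which $\psi=\varphi$, $V=-2I$ and $b=\mathbf 1$. The relaxed loss is nonnegative, so $\Gamma\le\mathcal L^\star$. Also, $\gamma(\mu)=0$ whenever the indicator of $\{i:\mu_i>1/2\}$ is a valid output. This holds for every distribution in multilabel classification, in ordinal regression with the threshold encoding, and for the independent sets of a graph.

**Row-stochastic matrices.** For permutations of $[k]$, take $\mathcal K=(\triangle^k)^k$, so that $m=\vartheta=k$. The gap vanishes at $\mu$ whenever the cheapest entries of the rows of $V\mu+b$ lie in distinct columns.

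**Integer knapsack.** Let $y\in\{0,1\}^p$ indicate which items are valuable. Given sizes $1=v_1\le\dots\le v_p$ and an integer capacity $N$, let
$$\mathcal O=\{a\in\mathbb N^p:\langle v,a\rangle\le N\},\qquad L(a,y)=N-\langle a,y\rangle.$$
Linear optimization over $\mathcal O$ is NP-hard. The relaxation $\{a\ge0:\langle v,a\rangle\le N\}$ is a simplex, with $\vartheta=p+1$ and $\Delta=N$. Rounding down an optimal vertex loses at most one item, so $\Gamma\le1$ for every distribution.

## 5 Consistency analysis

**Calibrating the excess risks.** Our main result is proved in §A.4.

> **Proposition 2 (Calibration in terms of the integrality gap).** Let $L$ satisfy (1), let $\mathcal K$ be a relaxation, and let $R$ be given by (4). For any distribution $\rho$ and measurable $g:\mathcal X\to\mathbb R^p$, write
> $$\delta\mathcal L=\delta\mathcal L(\hat y_L\circ P^{\Psi+R}_{\mathcal C}\circ g),\qquad\delta\mathcal S=\delta\mathcal S^{\Psi+R}_{\mathcal C}(g).$$
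> Then
> $$\frac{\delta\mathcal L^2}{8\beta\sigma^2}+\frac{\delta\mathcal L^2}{800(\vartheta+1)\,m\,\omega\big((\delta\mathcal L+\Gamma)/m\big)}\le\delta\mathcal S.\tag{5}$$
> The inequality remains true with $\Gamma$ replaced by $\mathbb E\min\{\gamma(\mu(X)),\gamma(u(X))\}$, where $u=P^{\Psi+R}_{\mathcal C}\circ g$. If (4) is truncated to $j\le J$, it holds with $m2^{-J}\Delta$ added to the gap.

The first term of (5) is Blondel's bound (3), and the second is new. The gap enters only through a denominator, so it creates no error floor. The version with $\gamma(u(X))$ shows that the gap at the model's own predictions can be used instead. That gap can be estimated from unlabeled inputs.

For any $\lambda>0$, take
$$\omega(t)=\frac{t}{2\lambda}\log^2\frac{e^2\Delta}{t}\quad(0<t\le\Delta),$$
with $\omega(0)=0$ and $\omega$ constant after $\Delta$. This is a modulus, and $\int_0^\Delta dt/\omega=\lambda$. Proposition 2 gives
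$$\delta\mathcal L^2\le\frac{400(\vartheta+1)}{\lambda}\,(\delta\mathcal L+\Gamma)\,\log^2\!\Big(\frac{e^2m\Delta}{\delta\mathcal L+\Gamma}\Big)\,\delta\mathcal S.\tag{6}$$
To solve for $\delta\mathcal L$, put $A=400(\vartheta+1)\delta\mathcal S/\lambda$ and $\Lambda=\max\{1,\log(e^2m\Delta/A)\}$. Either $\delta\mathcal L\le A$, or the logarithm in (6) is at most $\Lambda$. In both cases,
$$\delta\mathcal L\le\Lambda\sqrt{A\Gamma}+\Lambda^2A.$$

**Comparison with earlier bounds.** Take $\Psi=\frac12\|\cdot\|_2^2$.

- For the Hamming loss on any structure, use the unit cube and $\lambda=1/4$. This at most doubles the scale (§A.2). Inequality (3) reads $\delta\mathcal L^2\le32\max_y\|\varphi(y)\|_1\,\delta\mathcal S$, whereas (6) reads $\delta\mathcal L^2\le\tilde O(\delta\mathcal L+\Gamma)\,\delta\mathcal S$. The size of the structure is replaced by $\delta\mathcal L+\Gamma$, and the dimension appears only in the logarithm.
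- For the integer knapsack, the Euclidean loss has scale $p/8$, so $\lambda=p/(8N)$ at most doubles it. Inequality (3) gives $\delta\mathcal L=O(N\sqrt{\delta\mathcal S})$, whereas (6) gives $\delta\mathcal L=\tilde O(\sqrt{N\delta\mathcal S}+N\delta\mathcal S)$. The loss of [2] would require optimizing over the knapsack polytope during training.

With the exact polytope, (6) recovers the linear rate of [2] up to a squared logarithm. In that case the two guarantees can also be held at once. Add their term $-\min_{\hat y}\langle\psi(\hat y),Vu+b\rangle$ to $\Psi$. Proposition 2 still applies, because it does not require $\Psi$ to be differentiable. Their theorem applies with base function $\Psi+R+I_{\mathcal C}$, and their decoder is a tie-breaking rule for (2).

**Optimality.** We next show that the integrability of $1/\omega$ and the factor $\vartheta$ are both necessary. Let $p\ge2$, $\mathcal Y=\{0,1\}^p$, $\varphi(y)=y$ and $\mathcal O=[p]$. Consider cost-sensitive classification with offsets,
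$$L_o(i,y)=y_i+o_i,\qquad o\in[0,1]^p.$$
With $\psi(i)=(\mathbf e_i,o_i)$ and $Vu+b=(u,1)$, these targets share the relaxation $\mathcal K=\triangle^p\times[0,1]$. Viewed as one block, it has $\vartheta=p+1$ and $\Delta=2$.

> **Proposition 3 (Matching lower bound).** Let $\omega$ be any modulus and $S$ any surrogate, convex or not, on any score space. Suppose that each $L_o$ has a decoder, possibly randomized, such that
> $$\frac{\delta\mathcal L^2}{\omega(\delta\mathcal L+\Gamma)}\le\delta\mathcal S\qquad\text{for all }\rho\text{ and }g.\tag{7}$$
> Then $\displaystyle\operatorname{sc}(S)\ge\frac p{512}\int_0^2\frac{dt}{\omega(t)}$.

The proof is in §A.5. Conversely, apply Propositions 1 and 2 with the modulus $\omega/(800(p+2))$ and with $\Psi$ a small multiple of the squared norm. This attains (7) at scale at most $1601(p+2)\int_0^2dt/\omega$.

The least scale at which (7) is possible is therefore $\Theta\big(p\int_0^2dt/\omega\big)$, uniformly in $p$ and $\omega$. In particular, every surrogate has finite scale, so the squared logarithm in (6) cannot be replaced by a single logarithm.

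**A computational trade-off.** Proposition 3 concerns one loss serving all targets with a given relaxation. A loss that sees the target can do better, as in [2]. We show that in general it cannot do so efficiently.

Let the integer $1\le k=O(\log n)$ and the rational $r\in[n^{-O(1)},1/4]$ be computable in time $\operatorname{poly}(n)$. Given Boolean formulas $\chi=(\chi_1,\dots,\chi_k)$ of length at most $n$, define a target on $\mathcal Y=\{0,1\}$. One output has loss $y$. The other outputs are the tuples of assignments $\alpha=(\alpha_1,\dots,\alpha_k)$, with
$$L_\chi(\alpha,y)=\frac12+r\sum_{i=1}^k2^{-i}\,\mathbf 1[\alpha_i\text{ falsifies }\chi_i].$$
Encode each output by the slope and intercept of its loss. The triangle with vertices $(1,0)$, $(0,\frac12)$, $(0,1)$ is then a relaxation, with $\vartheta=3$, $\Delta=1$ and $\Gamma\le r$.

Let $\zeta(\epsilon)$ be the calibration function, that is, the infimum of $\delta\mathcal S$ subject to $\delta\mathcal L\ge\epsilon$ when $\mathcal X$ is a single point. By (6), our loss attains $\zeta(\epsilon)=\tilde\Omega(\epsilon^2/r)$ for $\epsilon\le r$ at scale one.

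> **Proposition 4 (Efficient losses pay for the gap).** Suppose that each $\chi$ is assigned a surrogate of scale at most one whose Bayes risk $H$ can be computed to accuracy $\eta$ in time $\operatorname{poly}(n,1/\eta)$. Suppose that, with some decoder, each of these surrogates satisfies $\zeta(\epsilon)\ge64\epsilon^2/r$ at $\epsilon=2^{-k-1}r$. Then $\mathrm{NP}=\mathrm{RP}$.

The proof is in §A.6. Computing $H$ amounts to training on a single input. No limit is placed on the running time of the decoder.

## 6 Conclusion

For projection-based losses with a suitable geometry, the price of training with a convex superset is its average integrality gap. Up to logarithms, the transfer from surrogate to target risk is linear above the gap and of square-root type below it. Our lower bounds show that this behavior cannot be improved in general.

Like (3), our results concern excess risks over all measurable functions. Adding $R$ changes the optimal scores, and its effect on the approximation error of a restricted model is a separate question. We have not optimized the numerical constants.

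# Appendix

## A Proofs

### A.1 Background

**Pointwise risks.** For a label distribution $q$, let $\delta\ell(\hat y,q)$ and $\delta s(\theta,q)$ be the excess target and surrogate risks at a single input. Put $\mu=\mathbb E_q\varphi(Y)$. For a Fenchel–Young loss generated by a closed convex $\Omega$, biconjugation gives, as in [1],
$$H(q)=\mathbb E_q\Omega(\varphi(Y))-\Omega(\mu),\qquad\delta s(\theta,q)=\Omega^*(\theta)+\Omega(\mu)-\langle\theta,\mu\rangle.\tag{8}$$
The population excess risks are the expectations of the pointwise ones. Indeed, $\mathcal O$ is finite, and our losses are continuous in $\theta$, so near-minimizers can be selected measurably from a countable dense set.

**Barriers.** We may treat each block as full-dimensional. To do so, translate $\mathcal K_i$ to contain the origin and project cost vectors onto its span. This changes $\Phi_\tau$ by a linear function. It leaves Bregman divergences and all products $\langle a-a',z\rangle$ unchanged.

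Let $F$ be a $\vartheta$-self-concordant barrier for a convex body $\mathcal K$, and let $v$ be an interior point. The Hessian $\nabla^2F(v)$ is positive definite. It defines a norm $\|\cdot\|_v$, with dual norm $\|\cdot\|_v^*$. We use three standard facts [16, Chapter 2].

- **(B1)** For every $a\in\mathcal K$, $\langle\nabla F(v),a-v\rangle\le\vartheta$.
- **(B2)** The map $\nabla F$ is a bijection onto the whole space. The conjugate $F^*$ satisfies $|f'''|\le2(f'')^{3/2}$ along every line, and $\nabla^2F^*(\nabla F(v))=\nabla^2F(v)^{-1}$.
- **(B3)** If $f''>0$ and $|f'''|\le2(f'')^{3/2}$ on an interval, then $(f'')^{-1/2}$ is $1$-Lipschitz there.

### A.2 Properties of the loss (Proposition 1)

Since $\omega$ is nondecreasing, $w_j\le\int_{r_j/2}^{r_j}dt/\omega(t)$. Hence $\sum_jw_j\le\lambda$.

Each $\Phi_\tau$ is convex and continuously differentiable, with $-\nabla\Phi_\tau\in\mathcal K$ and $|\Phi_\tau(z)|\le\max_{a\in\mathcal K}|\langle a,z\rangle|$. The series (4) and its series of gradients therefore converge locally uniformly. So $R$ is convex and differentiable, with bounded gradient. Adding such a function preserves strong convexity and the Legendre property. Smoothness of the loss follows by duality.

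Let $a_0$ be the point where $F$ vanishes, and let $z_y=V\varphi(y)+b$. Since $F\ge0$,
$$\Phi_\tau(z_y)\le\Delta-\langle a_0,z_y\rangle,\qquad\Phi_\tau(\mathbb E_qz_Y)\ge-\langle a_0,\mathbb E_qz_Y\rangle.$$
Thus $\mathbb E_qR(\varphi(Y))-R(\mu)\le\lambda\Delta$, and (8) gives the bound on the scale. $\square$

A finer bound holds for the Hamming loss with the unit cube. There $R(u)=\sum_i\kappa(u_i)$ with $0\le\kappa'\le2\lambda$. Coordinate $i$ adds
$$\mu_i\big(\kappa(1)-\kappa(\mu_i)\big)-(1-\mu_i)\big(\kappa(\mu_i)-\kappa(0)\big)\le2\lambda\mu_i(1-\mu_i)$$
to $H(q)$. The Euclidean term contributes $\frac12\mu_i(1-\mu_i)$. So $\lambda=1/4$ at most doubles $H(q)$, for every $q$.

### A.3 Technical lemmas

Both lemmas concern a single block, written $(\mathcal K,F)$. The first is a variant of the classical fact that a convex body lies in a dilated Dikin ellipsoid.

> **Lemma 1 (Local diameter).** For every interior point $v$ and every $a\in\mathcal K$,
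> $$\|a-v\|_v\le2(\vartheta+1)-\langle\nabla F(v),a-v\rangle.$$

**Proof.** Assume that $\varrho=\|a-v\|_v>0$, and let $f(t)=F(v+t(a-v))$ on $[0,1)$. By (B3), $f''(t)\ge(1/\varrho+t)^{-2}$. Integrating gives
$$f'(1/2)-f'(0)\ge\varrho-\frac1{1/\varrho+1/2}\ge\varrho-2.$$
By (B1) at the midpoint of $v$ and $a$, we have $f'(1/2)\le2\vartheta$. Finally, $f'(0)=\langle\nabla F(v),a-v\rangle$. $\square$

Write $\operatorname{sub}(a,z)=\langle a,z\rangle-\min_{a'\in\mathcal K}\langle a',z\rangle$ for the suboptimality of $a$ under the cost $z$.

> **Lemma 2 (Curvature between nearly optimal points).** Let $r>0$ and $\tau=r/(2(\vartheta+1))$. Let $a,a'\in\mathcal K$, let $z,z'$ be cost vectors, and let $\bar z\in\{z,z'\}$. Suppose that
> $$\operatorname{sub}(a,\bar z)\le r,\qquad\operatorname{sub}(a',\bar z)\le r,\qquad0<\eta\le\min\{r,\langle a-a',z-z'\rangle\}.$$
> Then $\displaystyle D_{\Phi_\tau}(z,z')\ge\frac{\eta^2}{100(\vartheta+1)r}$.

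**Proof.** Choose $v$ with $\nabla F(v)=-\bar z/\tau$. Lemma 1 gives
$$\tau\|a-v\|_v\le r+\langle\bar z,a-v\rangle\le2r.$$
The same holds for $a'$, so $\tau\|a-a'\|_v\le4r$.

Let $f(t)=F^*\big(-((1-t)z+tz')/\tau\big)$, and let $\bar t\in\{0,1\}$ be the endpoint corresponding to $\bar z$. By (B2) and the Cauchy–Schwarz inequality,
$$\sqrt{f''(\bar t)}=\frac{\|z-z'\|_v^*}{\tau}\ge\frac{\eta}{\tau\|a-a'\|_v}\ge\frac{\eta}{4r}.$$
By (B3) and $\eta\le r$, we get $f''(t)^{-1/2}\le4r/\eta+1\le5r/\eta$ on $[0,1]$. Therefore
$$D_{\Phi_\tau}(z,z')=\tau\big(f(0)-f(1)+f'(1)\big)=\tau\int_0^1tf''(t)\,dt\ge\frac{\tau\eta^2}{50r^2}.$$
Substituting the value of $\tau$ proves the claim. $\square$

### A.4 Calibration in terms of the integrality gap (Proposition 2)

Fix $\theta$ and $q$. Let $\mu=\mathbb E_q\varphi(Y)$ and $u=P^{\Psi+R}_{\mathcal C}(\theta)$, and set
$$z=V\mu+b,\qquad z'=Vu+b,\qquad a=\psi(\hat y_L(u)),\qquad a^\star=\psi(\hat y_L(\mu)).$$
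The pointwise excess target risk is $\epsilon=\langle a-a^\star,z\rangle$. We may assume $\epsilon>0$. By (2), $G:=\langle a^\star-a,z'\rangle\ge0$, and
$$\langle a-a^\star,z-z'\rangle=\epsilon+G.\tag{9}$$
Let $\bar\gamma=\min\{\gamma(\mu),\gamma(u)\}$. Since $z$ is a convex combination of the vectors $V\varphi(y)+b$,
$$\epsilon+\bar\gamma\le\epsilon+\gamma(\mu)=\operatorname{sub}(a,z)\le\Delta.$$

**Splitting the surrogate risk.** Optimality of $u$ gives $\theta-\nabla R(u)\in\partial(\Psi+I_{\mathcal C})(u)$. By (8) and strong convexity,
$$\delta s(\theta,q)=(\Psi+R)(\mu)-(\Psi+R)(u)-\langle\theta,\mu-u\rangle\ge\frac{\|\mu-u\|^2}{2\beta}+D_R(\mu,u).$$
By (9), $\epsilon\le2\sigma\|\mu-u\|$. Hence
$$\delta s(\theta,q)\ge\frac{\epsilon^2}{8\beta\sigma^2}+D_R(\mu,u).\tag{10}$$

**Two nearly optimal points.** We find $a'\in\mathcal K$ and $\bar z\in\{z,z'\}$ with two properties:

1. $\langle a-a',z-z'\rangle\ge\epsilon$.
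2. One of $\operatorname{sub}(a,\bar z)$ and $\operatorname{sub}(a',\bar z)$ equals $\bar\gamma$, and the other is at most $\epsilon+\bar\gamma$.

If $\bar\gamma=\gamma(\mu)$, take $a'=a^\star$ and $\bar z=z$. Otherwise take
$$a'=a+\frac{\epsilon}{\epsilon+G}(a^\star-a),\qquad\bar z=z'.$$
In this case the first property holds with equality by (9). The second holds because $\operatorname{sub}(a,z')=\gamma(u)$ and $\operatorname{sub}(a',z')=\gamma(u)+\epsilon G/(\epsilon+G)$.

**One temperature per block.** By the first property, we can choose numbers $\eta_i$ with
$$0\le\eta_i\le\max\{0,\langle a_i-a_i',z_i-z_i'\rangle\},\qquad\sum_{i=1}^m\eta_i=\epsilon.$$
Let $\operatorname{sub}_i$ denote suboptimality in $\mathcal K_i$, and put
$$t_i=\max\{\eta_i,\operatorname{sub}_i(a_i,\bar z_i),\operatorname{sub}_i(a_i',\bar z_i)\}.$$
Suboptimality is additive over blocks. The second property thus gives $t_i\le\Delta$ and $\sum_it_i\le2(\epsilon+\bar\gamma)$.

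The divergence $D_R(\mu,u)$ is a sum of nonnegative terms, one for each block and each temperature. For a block with $\eta_i>0$, choose $j\ge0$ with $r_j/2<t_i\le r_j$. By Lemma 2, the corresponding term is at least
$$\frac{w_j\eta_i^2}{100(\vartheta+1)r_j}=\frac{\eta_i^2}{200(\vartheta+1)\,\omega(r_j)}\ge\frac{\eta_i^2}{400(\vartheta+1)\,\omega(t_i)}.$$
The last step uses $\omega(2t)\le2\omega(t)$, which follows from concavity and $\omega(0)\ge0$. Concavity also gives
$$\sum_i\omega(t_i)\le m\,\omega\big(2(\epsilon+\bar\gamma)/m\big)\le2m\,\omega\big((\epsilon+\bar\gamma)/m\big).$$
Summing over blocks and applying the Cauchy–Schwarz inequality,
$$D_R(\mu,u)\ge\frac{\epsilon^2}{W(\epsilon+\bar\gamma)},\qquad W(t):=800(\vartheta+1)\,m\,\omega(t/m).\tag{11}$$

If the series is truncated at $J$, replace each $t_i$ by $\max\{t_i,r_J\}$. The selected index then satisfies $j\le J$, and $\sum_it_i$ grows by at most $mr_J$. So (11) holds with $\bar\gamma+mr_J$ in place of $\bar\gamma$.

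**Population risks.** Apply (10) and (11) with $\theta=g(X)$ and $q=\rho(\cdot\mid X)$. We have $\mathbb E\epsilon=\delta\mathcal L$ and $\mathbb E\epsilon^2\ge\delta\mathcal L^2$. By the Cauchy–Schwarz inequality and concavity of $W$,
$$\mathbb E\frac{\epsilon^2}{W(\epsilon+\bar\gamma)}\ge\frac{\delta\mathcal L^2}{\mathbb E\,W(\epsilon+\bar\gamma)}\ge\frac{\delta\mathcal L^2}{W(\delta\mathcal L+\mathbb E\bar\gamma)}.$$
Since $\mathbb E\bar\gamma\le\Gamma$ and $W$ is nondecreasing, all the claims follow. $\square$

### A.5 Matching lower bound (Proposition 3)

**A two-point argument.** We start with a standard observation. Let $q=(q_++q_-)/2$, and let $\ell^\star$ be the Bayes risk of a target. Suppose that
$$2\ell^\star(q)-\ell^\star(q_+)-\ell^\star(q_-)=h.$$
For any prediction, randomized or not, the excess target risks at $q_+$ and $q_-$ sum to at least $h$. One of them is therefore at least $h/2$. For the surrogate,
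$$2H(q)-H(q_+)-H(q_-)=\inf_\theta\{\delta s(\theta,q_+)+\delta s(\theta,q_-)\}.\tag{12}$$
A calibration inequality thus bounds this second difference of $H$ from below. We accumulate such bounds along a martingale.

**The martingale.** Let $n$ be a large multiple of $4$ and let $h=1/n$. Take $p$ independent simple random walks on $\{0,\dots,n\}$, started at $n/2$ and stopped at $0$ or $n$.

Interleave their steps in rounds $l=n/2,\dots,1$. In round $l$, consider the walks one at a time. Each walk that is at $l$ is advanced until it reaches $l-1$ or $n$. While one walk moves, every other walk is at $l-1$, $l$ or $n$.

Let $\mu$ be $h$ times the vector of positions, and let $q_\mu$ be the product distribution on $\{0,1\}^p$ with mean $\mu$. Then $q_\mu$ is the midpoint of $q_{\mu+h\mathbf e_i}$ and $q_{\mu-h\mathbf e_i}$. Since $H$ is concave, $H(q_\mu)$ is a supermartingale with values in $[0,\operatorname{sc}(S)]$. The expected sum of its conditional decrements is at most $\operatorname{sc}(S)$.

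**The decrement in one step.** Suppose that walk $i$ is about to step from $l+j$ in round $l$. Call the step *useful* if some other walk is not at $n$. In that case
$$v:=\mu_i-\min_{k\ne i}\mu_k\in\{jh,(j+1)h\}.$$
Choose the offsets $o_i=0$ and $o_k=v$ for $k\ne i$. The Bayes risk of $L_o$ at $\mu+t\mathbf e_i$ is $\mu_i+\min\{t,0\}$, whose second difference at step $h$ equals $h$. The gap of $L_o$ is at most $v\le(j+1)h$ everywhere.

The ratio $\omega(t)/t$ is nonincreasing. Hence $\epsilon^2/\omega(\epsilon+\gamma)$ is nondecreasing in $\epsilon$, and it is clearly nonincreasing in $\gamma$. By (7) on a single input and (12), the conditional decrement of $H$ in a useful step is at least
$$\frac12\cdot\frac{(h/2)^2}{\omega\big(h/2+(j+1)h\big)}\ge\frac{h^2}{8\,\omega((j+2)h)}.$$

**Counting useful steps.** Fix $i$, $l$ and $0\le j<n/4$.

- Walk $i$ reaches $l$ before $n$ with probability $(n/2)/(n-l)\ge1/2$.
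- Started from $l$, its expected number of visits to $l+j$ before hitting $l-1$ or $n$ is $2\big(1-\frac{j+1}{n-l+1}\big)\ge1$.
- Independently of walk $i$, a fixed other walk never reaches $n$ with probability $1/2$.

The expected number of useful steps with these indices is therefore at least $1/4$. Summing over $i$, $l$ and $j$,
$$\operatorname{sc}(S)\ge p\cdot\frac n2\cdot\frac14\sum_{j=0}^{n/4-1}\frac{h^2}{8\,\omega((j+2)h)}\ge\frac p{64}\int_{2h}^{1/4}\frac{dt}{\omega(t)}.$$
Let $n\to\infty$. Since $1/\omega$ is nonincreasing, $\int_0^2dt/\omega\le8\int_0^{1/4}dt/\omega$, and the claim follows. $\square$

### A.6 Efficient losses pay for the gap (Proposition 4)

We use a theorem of Sivakumar [18]. Suppose that a polynomial-time algorithm, given $k=O(\log n)$ formulas of length at most $n$, always outputs a vector in $\{0,1\}^k$ different from their vector of satisfiability values. Then satisfiability of formulas promised to have at most one solution is decidable in polynomial time. By Valiant and Vazirani [19], this implies $\mathrm{NP}=\mathrm{RP}$.

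We construct such an algorithm. Identify a label distribution with its mean $\mu\in[0,1]$. Let $h=2^{-k}r=2\epsilon$ and $\mu_j=\frac12+jh$, and define
$$Q_j=2H(\mu_j)-H(\mu_{j-1})-H(\mu_{j+1}),\qquad0\le j<2^k.$$
The function $H$ is concave with values in $[0,1]$, so it is $4$-Lipschitz on $[\frac14,\frac34]$. All the points used lie in this interval. The sum of the $Q_j$ telescopes and is at most $8h$. Hence
$$\min_jQ_j\le8h\,2^{-k}=32\epsilon^2/r.$$

Let $j^\star=\sum_i2^{k-i}\,\mathbf 1[\chi_i\text{ is unsatisfiable}]$. The Bayes risk of $L_\chi$ is $\min\{\mu,\mu_{j^\star}\}$, whose second difference at $\mu_{j^\star}$ is $h=2\epsilon$. By (12),
$$Q_{j^\star}\ge\zeta(\epsilon)\ge64\epsilon^2/r.$$

Compute every $Q_j$ to accuracy $\epsilon^2/r$ and select the index with the smallest estimate. This takes polynomial time, and the selected index differs from $j^\star$. Complementing its binary digits gives the required vector. $\square$

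## References

[1] M. Blondel. Structured prediction with projection oracles. *NeurIPS*, 2019. arXiv:1910.11369.

[2] Y. Cao, H. Bao, L. Feng and B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. *NeurIPS*, 2025. arXiv:2505.09432.

[3] M. Blondel, A. F. T. Martins and V. Niculae. Learning with Fenchel–Young losses. *JMLR*, 2020.

[4] C. Ciliberto, L. Rosasco and A. Rudi. A consistent regularization approach for structured prediction. *NeurIPS*, 2016.

[5] A. Osokin, F. Bach and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*, 2017.

[6] A. Nowak-Vila, F. Bach and A. Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.

[7] R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.

[8] A. Nowak-Vila, F. Bach and A. Rudi. Consistent structured prediction with max-min margin Markov networks. *ICML*, 2020.

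[9] M. Mohri and Y. Zhong. Linear-core surrogates: smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.

[10] V. Cabannes, A. Rudi and F. Bach. Fast rates in structured prediction. arXiv:2102.00760, 2021.

[11] D. J. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. *NeurIPS*, 2021.

[12] O. Meshi, M. Mahdavi, A. Weller and D. Sontag. Train and test tightness of LP relaxations in structured prediction. *ICML*, 2016.

[13] J. Abernethy, E. Hazan and A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. *COLT*, 2008.

[14] J. Mandi and T. Guns. Interior point solving for LP-based prediction+optimisation. *NeurIPS*, 2020.

[15] A. Buja, W. Stuetzle and Y. Shen. Loss functions for binary class probability estimation and classification: structure and applications. Technical report, 2005.

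[16] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[17] Y. T. Lee and M.-C. Yue. Universal barrier is $n$-self-concordant. *Mathematics of Operations Research*, 2021.

[18] D. Sivakumar. On membership comparable sets. *Journal of Computer and System Sciences*, 1999.

[19] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.
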